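# The Price of Aggregation in Differentially Private Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several privacy-preserving reporting systems give an analyst noisy sums in place of individual records. We ask how much accuracy this costs when estimating heterogeneous treatment effects. We consider confounded data with bounded outcomes, overlap, Hölder-smooth components of known smoothness, and a known covariate density bounded above and below. For Laplace-noised sums and a budget $1/n\le\epsilon\le1$, we determine the minimax Precision in Estimation of Heterogeneous Effects (PEHE) of one-shot protocols up to constants. We also determine it for protocols with arbitrarily many adaptive queries, up to a factor $\log(2/\epsilon)$ in one of four terms, and two rounds attain our upper bound. For budgets $\epsilon=n^{-\sigma}$ with $0\le\sigma<1$, these rates give an exact smoothness threshold. On one side, noisy sums match the best private algorithm with access to individual data. On the other, every protocol loses a power of $n$. The lower bounds come from splitting the population and the Laplace noise between two parties and bounding what their conversation reveals about confounding.

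## KEYWORDS

Conditional Average Treatment Effect (CATE), Differential Privacy, Aggregated Data, Minimax Rates, Adaptive Queries

## 1 INTRODUCTION

### 1.1 Motivations

Betlei et al. [1] showed that an uplift model can be trained from a single table of noisy `SUM` and `COUNT` queries. They bounded the PEHE of their method, $\epsilon$-ADUM, in a one-dimensional randomized controlled trial (RCT). In their experiments it outperformed private models trained on individual records when $\epsilon$ was small.

This raises three questions. Are aggregated data as good as individual data once both are subject to differential privacy? Is anything lost by spending the budget in one shot? What happens outside RCTs, where [1] notes that the partition would also have to adjust for confounding?

We answer these questions in the minimax sense for Hölder models. The main difficulty is the lower bound, since an analyst may query the same records any number of times and choose each query from earlier answers.

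### 1.2 Related Work

*1.2.1 CATE estimation.* Without privacy, and under conditions on the covariate density, minimax rates were obtained by Kennedy et al. [2] at a point and by Liu and Neykov [3] for global losses. We use their local polynomial estimating equation and their mixtures over nuisance functions, which descend from Robins et al. [4, 5]. Private learners with individual access are studied in [6]. To our knowledge, no minimax rate was known for CATE estimation from noisy aggregates under confounding.

*1.2.2 Learning from aggregated data.* Asi et al. [7] separate adaptive Gaussian aggregation from central differential privacy for the selection problem. They distribute the noise among all $n$ users and apply a local privacy bound. We distribute it between only two parties, and we treat Laplace noise.

*1.2.3 Other restricted models of privacy.* McGregor et al. [8] showed that inner products are hard for two-party private protocols. Amin et al. [9] proved that pan-private uniformity testing on $k$ symbols takes order $k^{2/3}$ samples, and attained this by randomly merging symbols. Our term $r_3$ below is the analogue of their rate, but their lower bound concerns a single pass over the data. Butucea et al. [10] showed that interaction helps for quadratic functionals under local privacy. Like theirs, our second round uses a first noisy estimate as a query.

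*1.2.4 Tools.* Our one-shot protocol uses CountSketch [11], whose private version is analyzed in [12] and, for inner products, in [13]. The reduction to one coordinate in Lemma 3 follows Hadar et al. [14] and Liu et al. [15]. The one-coordinate inequality that completes it is proved here. The first identity in Lemma 2 is known from gradual release of Laplace noise [16].

### 1.3 Our contributions

Under the assumptions of Section 2.1, which include a known covariate density and $1/n\le\epsilon\le1$:

1. We find the minimax PEHE of one-shot protocols up to constants (Theorem 1).
2. We find the minimax PEHE of adaptive protocols, up to a factor $\log(2/\epsilon)$ in one term (Theorem 2).
3. For polynomial budgets, we identify exactly when aggregation is free, with or without adaptivity (Corollary 1).
4. For fixed $\epsilon$, we show that one shot is optimal. In this case the covariate density may be unknown if the nuisance smoothness orders are at most one (Corollary 2).

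## 2 AGGREGATE PROTOCOLS AND THEIR MINIMAX PEHE

### 2.1 Preliminaries

*2.1.1 Variables and data.* There are $n\ge2$ i.i.d. records $Z_i=(X_i,T_i,Y_i)$ in $\mathcal Z=[0,1]^d\times\{0,1\}\times[0,1]$. Let
$$e(x)=\mathbb P(T=1\mid X=x),\quad f^C(x)=\mathbb E[Y\mid X=x,T=0],\quad f^T(x)=\mathbb E[Y\mid X=x,T=1].$$
The target is $\tau=f^T-f^C$, which is the CATE when $X$ contains all confounders. The PEHE of an estimator is $\mathbb E\int(\hat\tau-\tau)^2dP_X$.

Fix $L\ge4$, $\alpha>0$ and $\gamma\ge\beta>0$. A function is *$t$-smooth* if its derivatives up to order $\lceil t\rceil-1$ are bounded by $L$, and those of that order are $(t-\lceil t\rceil+1)$-Hölder with constant $L$. The model consists of all laws such that:

- $X$ has a given, known density $p_X$ with $1/L\le p_X\le L$;
- $1/L\le e\le1-1/L$;
- $e$ is $\alpha$-smooth, $f^C$ is $\beta$-smooth and $\tau$ is $\gamma$-smooth.

Throughout, $1/n\le\epsilon\le1$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\asymp$ depend only on $d,\alpha,\beta,\gamma,L$. Estimators may use these parameters.

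*2.1.2 Aggregate protocols.* A protocol draws a public random seed and asks any finite number of queries $q_l:\{1,\dots,n\}\times\mathcal Z\to\mathbb R$. It receives the answers
$$\sum_{i=1}^nq_l(i,Z_i)+\mathrm{Lap}(1),$$
with independent noises. Along every run it must respect the budget
$$\sum_l|q_l(i,z)|\le\epsilon\qquad\text{for all }i,z.\tag{1}$$
Releasing $\sum_ig(Z_i)+\mathrm{Lap}(1/\epsilon')$ amounts to the query $\epsilon'g$. Thus (1) covers sequential composition, parallel composition and sample splitting.

The protocol is *adaptive* if queries may depend on the seed and on earlier answers. It is *one-shot* if they depend only on the seed, as in $\epsilon$-ADUM with a given partition. The *transcript* consists of the seed and the answers. It is $2\epsilon$-differentially private under replacement of one record [17].

*2.1.3 Risks and rates.* Let $\mathcal R_{\rm one}$ and $\mathcal R_{\rm ada}$ be the minimax PEHE over estimators computed from one-shot and adaptive transcripts. Let $\mathcal R_{\rm ind}$ be the minimax PEHE over all $2\epsilon$-differentially private algorithms with access to individual records. Then $\mathcal R_{\rm ind}\le\mathcal R_{\rm ada}\le\mathcal R_{\rm one}$. Put
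$$u=\frac d\gamma,\qquad v=\frac d{\alpha+\beta},\qquad w=\frac{|\alpha-\beta|}{\alpha+\beta}.$$
These measure the roughness of the effect, the roughness of the confounding, and the imbalance between the two nuisance functions. Define
$$r_1=n^{-\frac1{2+u}},\qquad r_2=(n\epsilon)^{-\frac1{1+u}},\qquad r_3=(n^3\epsilon^2)^{-\frac1{2+u+2v}},$$
$$r_4=(n\epsilon)^{-\frac2{1+u+v}},\qquad r_5=(n\epsilon)^{-\frac2{1+u+v+w}}.$$
All five are at most one, and $r_4\le r_5$.

### 2.2 Minimax PEHE bounds

**Theorem 1.** *In the model of Section 2.1,*
$$\mathcal R_{\rm one}\asymp\max(r_1,r_2,r_3,r_5)^2.$$

**Theorem 2.** *In the model of Section 2.1,*
$$\max\Big(r_1^2,\ r_2^2,\ \frac{r_3^2}{\log(2/\epsilon)},\ r_4^2\Big)\lesssim\mathcal R_{\rm ada}\lesssim\max(r_1,r_2,r_3,r_4)^2.$$
*The upper bound is attained with two rounds of queries.*

We compare these rates with the following benchmark, which we do not claim to be sharp in every regime.

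**Proposition 1.** *In the model of Section 2.1,*
$$\max(r_1,r_2)^2\lesssim\mathcal R_{\rm ind}\lesssim\max\Big(r_1,\ r_2,\ n^{-\frac2{2+u+v}},\ \big(n^2\epsilon/\log n\big)^{-\frac1{1+u+v}}\Big)^2.$$
*The lower bound holds even when $e\equiv1/2$.*

Section 3 proves the upper bounds and Section 4 proves the lower bounds.

### 2.3 The price of aggregation

For a target error $\Delta$, write
$$\omega_1=n\Delta^{2+u},\qquad\omega_2=n\epsilon\Delta^{1+u},\qquad\omega_3=n\epsilon\Delta^v.$$
The conditions $\Delta\ge r_1,\dots,\Delta\ge r_5$ are respectively equivalent to
$$\omega_1\ge1,\quad\omega_2\ge1,\quad\omega_1\omega_3^2\ge1,\quad\omega_2\omega_3\ge1,\quad\omega_2\omega_3\Delta^w\ge1.\tag{2}$$
If $v\le u$ and $\Delta\le1$, then $\omega_3\ge\omega_3\Delta^w\ge\omega_2$. Hence
$$v\le u\quad\Longrightarrow\quad\max(r_3,r_4,r_5)\le\max(r_1,r_2).\tag{3}$$

**Corollary 1.** *In the model of Section 2.1, let $\epsilon=n^{-\sigma}$ with $0\le\sigma<1$, and set*
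$$v^*=\max\{1+u,\ (1-\sigma)(2+u)\}.$$

*(a) If $v\le v^*$, then $\mathcal R_{\rm ada}\asymp\mathcal R_{\rm ind}\asymp\max(r_1,r_2)^2$.*

*(b) If $v>v^*$, then $\mathcal R_{\rm ada}/\mathcal R_{\rm ind}$ grows at least as a positive power of $n$.*

*(c) $\mathcal R_{\rm one}\asymp\mathcal R_{\rm ind}$ if and only if $v\le v^*$ and $1+u+v+w\le2v^*$.*

*Proof.* At $\Delta_0=\max(r_1,r_2)=(n\epsilon)^{-1/v^*}$ we have $\min(\omega_1,\omega_2)=1$ and $\omega_3=(n\epsilon)^{1-v/v^*}$. If $v\le v^*$, then (2) gives $r_3,r_4\le\Delta_0$, which proves (a).

If $v>v^*$, one of $\omega_1\omega_3^2$ and $\omega_2\omega_3$ is a negative power of $n$ at $\Delta_0$. So $\Delta=\max(r_3,r_4)$ exceeds $\Delta_0$ by a power of $n$. At this $\Delta$, $\omega_1$ is a positive power of $n$ and $\omega_1\omega_3\ge\sqrt{\omega_1}$. Therefore
$$n^2\Delta^{2+u+v}=\omega_1\omega_3/\epsilon\qquad\text{and}\qquad n^2\epsilon\Delta^{1+u+v}=\omega_1\omega_3/\Delta$$
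are positive powers of $n$. Every term in the upper bound of Proposition 1 is then polynomially smaller than $\Delta$, which proves (b).

Finally, $r_5\le\Delta_0$ exactly when $1+u+v+w\le2v^*$. Together with (a), (b) and Theorem 1, this proves (c). ∎

The threshold has a simple meaning. Removing confounding to accuracy $\Delta$ calls for cells of volume $\Delta^v$. Aggregation is free exactly when, at the ideal accuracy $\Delta_0$, such a cell holds at least order $1/\epsilon$ individuals on average.

**Corollary 2.** *In the model of Section 2.1, for fixed $\epsilon\in(0,1]$ and with constants that may depend on $\epsilon$,*
$$\mathcal R_{\rm one}\asymp\mathcal R_{\rm ada}\asymp\max\big(n^{-\frac2{2+u}},\ n^{-\frac6{2+u+2v}}\big).$$
*If $\alpha,\beta\le1$, this remains true when $p_X$ is unknown, subject only to $1/L\le p_X\le L$.*

*Proof.* We have $r_2\lesssim r_1$. At $\Delta=\max(r_1,r_3)$, we have $\omega_2\omega_3\Delta^w\ge\epsilon\,\omega_1\omega_3\ge\epsilon$, so $r_5\lesssim\Delta$. Theorems 1 and 2 give the first claim. Section 3.6 proves the second. ∎

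### 2.4 Insights from two illustrative settings

*2.4.1 Randomized trials.* A constant propensity is $\alpha$-smooth for every $\alpha$. Taking $\alpha=\gamma$ in (3) shows that one shot attains $\max(r_1,r_2)^2$, which no private algorithm improves. For $d=\gamma=1$ this is of order $n^{-2/3}+(n\epsilon)^{-1}$, which is also what results from optimizing the number of groups in the bound of [1].

*2.4.2 Confounded data.* Take $d=12$, $\alpha=1/2$, $\beta=3/2$, $\gamma=6$ and $\epsilon=n^{-1/2}$. The three kinds of access have different exponents.

| Access | Minimax PEHE |
|---|---|
| Individual records | $n^{-1/3}$, up to a logarithmic factor |
| Adaptive aggregates | $n^{-2/9}$ |
| One-shot aggregates | $n^{-4/19}$ |

## 3 PROTOCOLS AND THEIR BIAS-VARIANCE TRADE-OFF

### 3.1 Space partitioning

Let $r^2$ be the upper bound to be proved, and let $\Delta=c_1r$ for a small constant $c_1$. Cut $[0,1]^d$ into cubic *windows* of side $h$, with $h^\gamma\asymp\Delta$. Cut each window into *cells* of side $\delta=h2^{-J}$, where $J\ge1$ is the least integer with $\delta^{\alpha+\beta}\le\Delta$.

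Split the sample into two halves. In this section $n$ denotes the size of each half, which changes only constants. Put
$$N=nh^d,\qquad m=n\delta^d,\qquad s=\min(\alpha,\beta).$$
Then $J\lesssim\log(1/\Delta)\lesssim\log(2n)$ and $N\gtrsim n^{2/(2+u)}$. Since $r\ge\max(r_1,r_2)$,
$$\frac1N+\frac1{(N\epsilon)^2}\lesssim\Delta^2.\tag{4}$$
For Theorems 1 and 2 we also have
$$\frac1{Nm^2\epsilon^2}\lesssim\Delta^2,\qquad\frac1{Nm\epsilon^2}\lesssim\Delta,\tag{5}$$
and for Theorem 1,
$$\frac{\delta^{2s}}{Nm\epsilon^2}\lesssim\Delta^2.\tag{6}$$
Indeed, if $J=1$ then $m\asymp N$ and these follow from (4). Otherwise $m\asymp n\Delta^v$ and $\delta^{2s}\asymp\Delta^{1-w}$, and they follow from (2). Note that (4) and (5) give $1/(Nm)\lesssim\Delta^2$.

Windows are disjoint, so each may use the full budget. We fix one window $W$.

### 3.2 Reduction to inner products

*3.2.1 The estimating equation.* Let $\rho(x)$ list the monomials of degree less than $\gamma$ in $(x-x_W)/h$, where $x_W$ is the center of $W$. Set $\rho=0$ outside $W$. Taylor's theorem gives $\theta^*$, with entries in $[-L,L]$, such that $|\tau-\rho^\top\theta^*|\lesssim\Delta$ on $W$.

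Below, "polynomial" means polynomial of degree at most $2\lceil\gamma\rceil+\lceil\alpha\rceil+\lceil\beta\rceil$. Let $\Pi$ be the $L^2(P_X)$ projection onto functions supported on $W$ that are polynomial on each cell. For a variable $V$, define
$$M(V)=h^{-d}\,\mathbb E\big[(T-\Pi e(X))V\big].$$
From now on $V$ ranges over the entries of $\rho(X)Y$ and $\rho(X)\rho(X)^\top T$. Put
$$R=\rho(X)\big(Y-T\rho(X)^\top\theta^*\big),\qquad G=M(\rho\rho^\top T).$$
Given estimates $\hat M(V)$, extend them linearly and let $\hat G=\hat M(\rho\rho^\top T)$. Let $\hat\theta$ minimize $\|\hat M(\rho Y)-\hat G\theta\|$ over vectors with entries in $[-L,L]$. We predict $\hat\tau=\rho^\top\hat\theta$ on $W$.

**Lemma 1.** *For a constant $c>0$,*
$$\sup_W|\hat\tau-\tau|^2\lesssim\Delta^2+\min\{1,\|\hat M(R)-M(R)\|^2\}+\mathbb 1\{\|\hat G-G\|>c\}.$$

*Proof.* By equivalence of norms on polynomials, $\Pi$ is bounded in supremum norm. Hence $|e-\Pi e|\lesssim\delta^\alpha$ on $W$. For small $c_1$ this gives
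$$G=h^{-d}\,\mathbb E[e(1-\Pi e)\rho\rho^\top]\succeq2cI.$$
Next,
$$M(R)=h^{-d}\,\mathbb E[(e-\Pi e)\rho f^C]+O(\Delta).$$
On each cell, $\rho f^C$ is within $O(\delta^\beta)$ of a polynomial, to which $e-\Pi e$ is orthogonal. So $\|M(R)\|\lesssim\delta^{\alpha+\beta}+\Delta\lesssim\Delta$. By the definition of $\hat\theta$,
$$2c\|\hat\theta-\theta^*\|\le2\|\hat M(R)\|+\|\hat G-G\|\,\|\hat\theta-\theta^*\|.$$
The claim follows because $\hat\theta-\theta^*$ is bounded. ∎

It therefore suffices to estimate each $M(V)$ with mean squared error $O(\Delta^2)$, outside an event of probability $O(1/n)$. One noisy sum estimates $h^{-d}\mathbb E[TV]$ to this accuracy, by (4). It remains to estimate
$$B(V)=h^{-d}\,\mathbb E[\Pi e(X)V].$$

*3.2.2 Multiscale sums.* For $0\le j\le J$, let $\delta_j=h2^{-j}$ and $m_j=n\delta_j^d$. We use a multiwavelet basis [18] of the range of $\Pi$, orthogonal in $L^2(P_X)$. The set $\Psi_0$ spans the polynomials on $W$. For $j\ge1$ and each dyadic cube of side $\delta_{j-1}$, the set $\Psi_j$ contains a basis of the piecewise polynomials on its $2^d$ children that are orthogonal to all polynomials on the cube.

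Normalize $\mathbb E\psi(X)^2=\delta_j^d$ for $\psi\in\Psi_j$. Then $|\Psi_j|\lesssim N/m_j$ and $\sum_{\psi\in\Psi_j}|\psi|\lesssim1$. Define the vectors
$$S_j^U=\Big(\sum_iU_i\psi(X_i)\Big)_{\psi\in\Psi_j},$$
summing over the first half for $U=T$ and over the second half otherwise. The statistic
$$\tilde B(V)=\sum_{j=0}^J\frac{\langle S_j^T,S_j^V\rangle}{Nm_j}=\frac1{nN}\sum_{i,i'}T_i\,\Pi(X_i,X_{i'})\,V_{i'}\tag{7}$$
is unbiased for $B(V)$. Here $\Pi(\cdot,\cdot)$ is the kernel of $\Pi$, whose squared $L^2$ norm is its rank, $O(N/m)$. The variance decomposition of a two-sample U-statistic gives
$$\operatorname{Var}\tilde B(V)\lesssim\frac{n^3h^d+n^2N/m}{(nN)^2}=\frac1N+\frac1{Nm}.\tag{8}$$

Suppose $\mathbb E[U\mid X]$ is within $O(a_j)$ of a polynomial on each cube of side $\delta_{j-1}$. Each coordinate of $S_j^U$ then has mean $O(m_ja_j)$ and variance $O(m_j)$, so
$$\|\mathbb ES_j^U\|^2\lesssim Nm_ja_j^2,\qquad\mathbb E\|S_j^U-\mathbb ES_j^U\|^2\lesssim N.\tag{9}$$
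For $j\ge1$ we may take $a_j=\delta_j^\alpha$ for $T$, $a_j=\delta_j^s$ for $V$, and $a_j=\delta_j^\beta+\Delta$ for an entry of $R$. For $j=0$, (9) holds with $a_0=1$.

*3.2.3 Budget allocation.* Set $\epsilon_0=c_2\epsilon$ and $\epsilon_j=c_2\epsilon(J-j+1)^{-2}$ for $j\ge1$. Each protocol below charges a record $O(\epsilon_j)$ at level $j$, so (1) holds for small $c_2$. Since $m_j=2^{(J-j)d}m$, (5) gives
$$\sum_j\frac1{Nm_j^2\epsilon_j^2}\lesssim\Delta^2,\qquad\sum_j\frac1{Nm_j\epsilon_j^2}\lesssim\Delta.\tag{10}$$
For $t\in\{\alpha,\beta\}$ we also have
$$\frac1{Nm_0\epsilon_0^2}+\sum_{j\ge1}\frac{\delta_j^{2t}}{Nm_j\epsilon_j^2}\lesssim\Delta^2+\frac{\delta^{2t}}{Nm\epsilon^2}.\tag{11}$$
If $2t<d$, the sum is of the order of its term $j=J$. If $2t\ge d$, it is $O(J^5h^{2t}/(N\epsilon)^2)=O(\Delta^2)$.

### 3.3 One shot: proof of the upper bound in Theorem 1

Let $A_j=N(1+m_ja_j^2)$, with $a_0=1$ and $a_j=\delta_j^s$ for $j\ge1$.

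**Algorithm 1** (one-shot estimate of $B(V)$). Independently for each level $j$:

1. Assign each $\psi\in\Psi_j$ an independent uniform sign and an independent uniform group among $p_j=\lceil\epsilon_j^2A_j\rceil$ groups.
2. For each group, query the signed sum of its coordinates of $S_j^T$, and likewise of $S_j^V$, with noise $\mathrm{Lap}(1/\epsilon_j)$.
3. In (7), replace $\langle S_j^T,S_j^V\rangle$ by the inner product of the two noisy vectors.

Given the data, the new inner product is unbiased. Expanding in the independent signs and noises bounds its variance by
$$\frac{2\|S_j^T\|^2\|S_j^V\|^2}{p_j}+\frac{2\|S_j^T\|^2+2\|S_j^V\|^2}{\epsilon_j^2}+\frac{4p_j}{\epsilon_j^4}.$$
The two halves are independent, so by (9) this has expectation $O(A_j\epsilon_j^{-2}+\epsilon_j^{-4})$. Divide by $(Nm_j)^2$ and sum over $j$. By (10), (11) and (6), the total is $O(\Delta^2)$. With (8) and Lemma 1, this proves the bound. ∎

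### 3.4 Two rounds: proof of the upper bound in Theorem 2

Let $K_0=CN$ and $K_j=C(m_jJ^{-3}+\sqrt N)$ for $j\ge1$. With probability $1-O(1/n)$, every coordinate of $S_j^T$ and $S_j^V$ lies in $[-K_j,K_j]$, for all $j$. To see this, note that for $j\ge1$ the means are $O(m_jh^s)=O(m_jJ^{-3})$. There are polynomially many coordinates, and Bernstein's inequality bounds all deviations by a multiple of
$$\sqrt{m_j\log(2n)}+\log(2n)\lesssim m_jJ^{-3}+J^3\log(2n)\lesssim m_jJ^{-3}+\sqrt N.$$
Level $0$ has means $O(N)$ and is treated in the same way. We work on this event.

Let $(U,U')=(V,T)$ if $\alpha\ge\beta$, and $(U,U')=(T,V)$ otherwise.

**Algorithm 2** (two-round estimate of $B(V)$). For all levels $j$ in parallel:

1. Query each coordinate of $S_j^U$ with noise $\mathrm{Lap}(1/\epsilon_j)$. When $U=T$, use the same answers for all $V$.
2. Replace each answer $x$ with $|x|>K_j$ by $\operatorname{sign}(x)(K_j+1/\epsilon_j)$. Call the result $\hat S_j^U$.
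3. Query $\langle\hat S_j^U,S_j^{U'}\rangle$ with noise $\mathrm{Lap}\big((K_j+1/\epsilon_j)/\epsilon_j\big)$, and use the answer in (7).

Step 3 is a sum over records, each contributing $O(K_j+1/\epsilon_j)$, so it costs $O(\epsilon_j)$. By (4) and (10), its noise adds variance of order
$$\sum_j\frac{K_j^2+\epsilon_j^{-2}}{(Nm_j\epsilon_j)^2}\lesssim\Delta^2.$$

Laplace tails are memoryless, so Step 2 replaces a tail value by its conditional mean. Given the data, the coordinates of $\hat S_j^U-S_j^U$ are therefore independent and centered. By Jensen's inequality their fourth moments are $O(\epsilon_j^{-4})$. The first-round error
$$E(V)=\sum_j\frac{\langle\hat S_j^U-S_j^U,S_j^{U'}\rangle}{Nm_j}$$
thus has conditional second moment $O(\Gamma(U'))$ and fourth moment $O(\Gamma(U')^2)$, where
$$\Gamma(U')=\sum_j\frac{\|S_j^{U'}\|^2}{(Nm_j\epsilon_j)^2}.$$

If $\alpha\ge\beta$, then $\delta^{2\alpha}\le\Delta$. So (5) and (9)–(11) give $\mathbb E\Gamma(T)\lesssim\Delta^2$, and we are done.

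If $\alpha<\beta$, then $E(V)$ is linear in $V$ and $\delta^{2\beta}\le\Delta$. The same bounds give $\mathbb E\Gamma\lesssim\Delta^2$ for each entry of $R$. This controls the middle term in Lemma 1.

For the last term, (9) and (10) give $\Gamma(V)\lesssim\Delta+\Gamma^\circ$, where $\Gamma^\circ$ is defined from the centered vectors and has mean $O(\Delta^2)$. For any constant $c'>0$, the probability that $|E(V)|>c'$ is then at most a constant times
$$\mathbb E\min\{1,\Gamma(V)^2\}\lesssim\Delta^2+\mathbb E\Gamma^\circ\lesssim\Delta^2.$$
All other parts of $\hat G-G$ have mean square $O(\Delta^2)$. Lemma 1 concludes the proof. ∎

### 3.5 Individual data: proof of the upper bound in Proposition 1

Use an orthogonal basis of the range of $\Pi$ whose functions are supported on single cells and have squared norm $\delta^d$. Then (7) reads $\langle S^T,S^V\rangle/(Nm)$.

Clip all coordinates to $[-K,K]$, where $K=C(m+\log(2n))$. By Bernstein's inequality this changes nothing with probability $1-O(1/n)$. Replacing one record affects at most two windows and changes each clipped inner product by $O(K)$. Laplace noise of scale $O(K/\epsilon)$ therefore ensures privacy. The mean squared error is of order
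$$\frac1N+\frac1{(N\epsilon)^2}+\frac1{Nm}+\frac{\log^2(2n)}{(Nm\epsilon)^2}.$$
This is $O(\Delta^2)$ for the stated rate, both when $m\asymp n\Delta^v$ and when $m\asymp N$. ∎

### 3.6 Unknown density: end of the proof of Corollary 2

The lower bound carries over to the larger model. For the upper bound, require also that $J$ exceed a large constant, which preserves (4) and (5). Let $\bar\rho(x)$ be the value of $\rho$ at the center of the cell of $x$. Let $V$ range over the entries of $\bar\rho Y$ and $\bar\rho\rho^\top T$, and let $R=\bar\rho(Y-T\rho^\top\theta^*)$.

Let $S^1,S^T$ be the vectors of plain cell sums of $1$ and $T$ in the first half. Let $S^{TV},S^V$ be those of $TV$ and $V$ in the second. The statistic
$$\frac{\langle S^1,S^{TV}\rangle-\langle S^T,S^V\rangle}{Nm}$$
has mean $M(V)=h^{-d}\mathbb E[\bar p\,(T-\bar e)V]$, where $\bar p$ is the cell average of $p_X$ and $\bar e=\mathbb E[T\mid\text{cell}]$. Its variance satisfies (8), by the same calculation with the kernel $\delta^{-d}\mathbb 1\{\text{same cell}\}$.

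Since $e-\bar e$ is centered on each cell and $\alpha,\beta\le1$, we have $\|M(R)\|\lesssim\delta^{\alpha+\beta}+\Delta$. The matrix $G=h^{-d}\mathbb E[\bar p\,e(1-\bar e)\bar\rho\rho^\top]$ is within $O(2^{-J})$ of a uniformly positive definite matrix. Its least singular value is thus bounded below, and the proof of Lemma 1 applies.

Estimate both inner products as in Algorithm 1, with one level and $\lceil N(1+m)\rceil$ groups. All four vectors have expected squared norm $O(N(1+m))$. For fixed $\epsilon$, the added variance is therefore $O(1/(Nm^2)+1/(Nm))=O(\Delta^2)$. No step uses $p_X$. ∎

## 4 LOWER BOUNDS FOR AGGREGATED DATA

We will write a confounded population as a mixture of two subpopulations, held by Alice and Bob. Each carries a pattern of hidden signs, and the treatment effect depends on whether the patterns agree. Sections 4.1–4.3 show that noisy sums reveal little about this agreement. Section 4.4 builds the populations.

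### 4.1 Splitting Laplace noise

**Lemma 2.** *There are a finitely valued random index $I$ and noises $\zeta,\zeta'$, independent given $I$, such that $\zeta+\zeta'\sim\mathrm{Lap}(1)$ and*
$$\mathbb E_I\,\chi^2\big(\mathrm{Law}(\zeta+x\mid I)\,\big\|\,\mathrm{Law}(\zeta\mid I)\big)\lesssim\epsilon\log(2/\epsilon)\,|x|\qquad\text{for }|x|\le2\epsilon.$$
*The same bound holds for $\zeta'$.*

*Proof.* Characteristic functions give the mixture identity
$$\mathrm{Lap}(b)=\tfrac34\,\mathrm{Lap}(b)*\mathrm{Lap}(b/2)+\tfrac14\,\mathrm{Lap}(b/2).$$
Let $g$ be the density equal to $\frac12\exp(-x)$ for $x\ge0$ and to $\frac32\exp(3x)$ for $x<0$. Its characteristic function is
$$\frac{1-\mathrm it/3}{(1-\mathrm it)(1+\mathrm it/3)},$$
with squared modulus $1/(1+t^2)$. So the difference of two independent draws from $g$ is $\mathrm{Lap}(1)$.

Let $j^*$ be the largest integer with $2^{-j^*}\ge\epsilon$. For $0\le j<j^*$, take $I=j$ with probability $\frac344^{-j}$, and then $\zeta\sim\mathrm{Lap}(2^{-j})$ and $\zeta'\sim\mathrm{Lap}(2^{-j-1})$. With the remaining probability $4^{-j^*}$, take $I=j^*$ and draw $2^{j^*}\zeta$ and $-2^{j^*}\zeta'$ from $g$. Iterating the identity shows that $\zeta+\zeta'\sim\mathrm{Lap}(1)$.

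For $j<j^*$, the divergence is $O(4^jx^2)$. For $j=j^*$, the likelihood ratio is bounded, and it is $1+O(2^{j^*}|x|)$ outside an interval of probability $O(2^{j^*}|x|)$. The divergence is then $O(2^{j^*}|x|)$. Averaging gives $O(j^*x^2+\epsilon|x|)$. ∎

### 4.2 A two-party information inequality

Let $\lambda,\lambda'$ each be uniform on $\{\pm1\}^k$. Given them, Alice's variables $\xi_1,\dots,\xi_k$ and Bob's variables $\xi'_1,\dots,\xi'_k$ are all independent. The law of $\xi_c$ depends only on $\lambda_c$, and its two possible laws are mutually absolutely continuous. The same holds for $\xi'_c$ and $\lambda'_c$.

Under $\mathbb P$ we have $\lambda'=\lambda$, and under $\mathbb Q$ the two are independent. An output $O$ has a conditional density of the product form $f_O(\xi)f'_O(\xi')$.

**Lemma 3.** *Assume the following for each $c$.*

*(i) $\mathbb E\,(\mathbb E[\lambda_c\mid\xi_c])^2\le\iota$.*

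*(ii) For any fixed values of $\xi'$ and of Alice's other variables, drawing $(\lambda_c,\xi_c)$ from its marginal law and then $O$ gives $\mathbb E\,(\mathbb E[\lambda_c\mid O])^2\le\eta$.*

*Assume the same for Bob, with $\iota'$ and $\eta'$. Then*
$$\mathrm{KL}(\mathbb P_{O,\xi'}\,\|\,\mathbb Q_{O,\xi'})\le2k(\eta\iota'+\eta'\iota).$$

*Proof.* **Reduction to one coordinate.** Mutual informations are taken under $\mathbb P$. The divergence between the two laws of $(\xi,\xi',O)$ equals $I(\xi;\xi')\le k\log2$. Under $\mathbb Q$, the product form makes $\xi$ and $\xi'$ independent given $O$. The chain rule then gives
$$\mathrm{KL}(\mathbb P_{O,\xi'}\|\mathbb Q_{O,\xi'})\le I(\xi;\xi')-I(\xi;\xi'\mid O)\le\sum_c\big[I(\xi_c;\xi_c')-I(\xi_c;\xi_c'\mid O,\xi_{<c},\xi'_{>c})\big].$$
The second inequality expands $\xi$ in increasing order and $\xi'$ in decreasing order, and keeps only the diagonal terms.

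Fix $c$ and the values of $\xi_{<c},\xi'_{>c}$. The three blocks $(\xi_c,\xi'_c)$, $\xi_{>c}$ and $\xi'_{<c}$ are then independent. Integrating out the last two leaves a kernel of product form from $(\xi_c,\xi_c')$ to $O$. From now on $\mathbb P$ and $\mathbb Q$ denote the one-coordinate models with this kernel. It suffices to bound
$$D=I(\xi_c;\xi_c')-I(\xi_c;\xi_c'\mid O)$$
by $2(\eta\iota'+\eta'\iota)$.

**One coordinate.** Let $H=\mathbb E[\lambda_c\mid\xi_c]$, and put
$$F=\mathbb E_{\mathbb Q}[H\mid O],\qquad\nu=\mathbb E_{\mathbb Q}[H^2\mid O].$$
Define $H',F',\nu'$ likewise. Then $|H|<1$ and $F^2\le\nu\le1$, and similarly for Bob.

The likelihood ratio $d\mathbb P/d\mathbb Q$ of $(\xi_c,\xi_c',O)$ is $1+HH'$. For $(\xi_c,O)$, $(\xi'_c,O)$ and $O$ it is $1+HF'$, $1+FH'$ and $1+FF'$ respectively. With $z=FF'$, we obtain
$$D=\mathbb E_{\mathbb Q}\Big[(1+HH')\log\frac{(1+HF')(1+FH')}{1+z}\Big].$$
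Apply $\log x\le x-1$ and condition on $O$. This gives
$$D\le\mathbb E_{\mathbb Q}\Big[z+\frac{(F+F'\nu)(F'+F\nu')}{1+z}\Big].$$
Since $\mathbb E_{\mathbb Q}z=\mathbb E_{\mathbb Q}HH'=0$, we may subtract $2z$ inside the expectation. Hence
$$D\le\mathbb E_{\mathbb Q}\Big[\frac{A+z\nu\nu'-z^2}{1+z}\Big],\qquad A=F^2\nu'+F'^2\nu.$$

The fraction is at most $2A$, by three cases.

- If $z\ge0$, then $z\nu\nu'\le z\sqrt{\nu\nu'}\le A/2$.
- If $-1/2\le z<0$, the numerator is at most $A$ and the denominator is at least $1/2$.
- If $z<-1/2$, note that the numerator is affine in each of $\nu\in[F^2,1]$ and $\nu'\in[F'^2,1]$. Its four corner values are $z^2(1+z)$, $F^2(1+z)$, $F'^2(1+z)$ and $1+z-(1-F^2)(1-F'^2)$. So the fraction is at most $1\le4z^2\le2A$.

Finally, $\mathbb E_{\mathbb Q}F^2\nu'=\mathbb E_{\mathbb Q}F^2H'^2$. The product form gives $F=\mathbb E_{\mathbb Q}[\lambda_c\mid O,\xi_c']$. Conditioning further on the integrated blocks, Jensen's inequality and (ii) give $\mathbb E_{\mathbb Q}[F^2\mid\xi'_c]\le\eta$. Thus $\mathbb E_{\mathbb Q}F^2\nu'\le\eta\iota'$. The other term of $A$ is symmetric. ∎

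### 4.3 What noisy sums reveal about agreement

Let $\mathcal Z_1,\dots,\mathcal Z_k\subset\mathcal Z$ be disjoint. Let $\mu,\mu'$ be probability measures giving each $\mathcal Z_c$ mass at most $m/n$. Let $|U|\le a\le\frac12$ and $|U'|\le b\le\frac12$ be functions with $\int_{\mathcal Z_c}U\,d\mu=\int_{\mathcal Z_c}U'\,d\mu'=0$ for all $c$.

Divide the indices between Alice and Bob in a fixed way. Given the signs, the records are independent, with respective laws
$$\Big(1+U\sum_c\lambda_c\mathbb 1_{\mathcal Z_c}\Big)\mu\qquad\text{and}\qquad\Big(1+U'\sum_c\lambda'_c\mathbb 1_{\mathcal Z_c}\Big)\mu'.$$
Let $\mathrm{TV}$ be the total variation distance between the laws of the transcript under $\mathbb P$ (equal signs) and $\mathbb Q$ (independent signs).

**Proposition 2.** *With absolute constants, every adaptive protocol satisfies*
$$\mathrm{TV}\lesssim\frac{km}n+ab\,\min\Big\{km^2\epsilon^2,\ \sqrt{km^3\epsilon^2\log(2/\epsilon)}\Big\},\tag{12}$$
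*and every one-shot protocol satisfies*
$$\mathrm{TV}\lesssim\frac{km}n+\min\Big\{ab\sqrt{km^3\epsilon^2},\ \min(a,b)\sqrt{km^2\epsilon^2}\Big\}.\tag{13}$$

*Proof.* We may fix the seed and assume $km<n$.

**Step 1: Poissonization.** Suppose Alice has $n_A$ records. The number of them in $\bigcup_c\mathcal Z_c$ is binomial, with a success probability $p\le km/n$ that does not depend on $\lambda$. We use the bound $\mathrm{TV}(\mathrm{Bin}(n_A,p),\mathrm{Poi}(n_Ap))\le p$ [19].

At this cost, we may generate her data as follows. On each $\mathcal Z_c$, draw an independent Poisson process $\xi_c$ of intensity $n_A(1+\lambda_cU)\mu$. If there are more than $n_A$ points in total, keep a uniform subset of size $n_A$. Otherwise complete the sample with draws from $\mu$ conditioned outside $\bigcup_c\mathcal Z_c$. Then shuffle. Do the same independently for Bob.

Given $\xi$, this construction does not involve $\lambda$. Moreover, the datasets built from $\xi$ and from $\xi+z$, which has one more point, can be coupled to differ in at most one position.

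Let $\lambda_c$ vary in $[-1,1]$. Differentiating the Poisson series gives, for bounded $\Phi$,
$$\frac\partial{\partial\lambda_c}\mathbb E\Phi(\xi)=n_A\int_{\mathcal Z_c}U(z)\,\mathbb E[\Phi(\xi+z)-\Phi(\xi)]\,\mu(dz).\tag{14}$$

**Step 2: the first bound in (12).** Consider a dataset, one replacement among Alice's records, and one among Bob's. They shift query $l$ by predictable amounts $x_l$ and $x_l'$, with $\sum|x_l|\le2\epsilon$ and $\sum|x_l'|\le2\epsilon$.

Let $L_{10},L_{01},L_{11}$ be the likelihood ratios of the transcript after the first, the second and both replacements. Writing $\zeta_l$ for the Laplace noises under the original dataset, we have $L_{11}=L_{10}L_{01}\exp(-\sum_ld_l)$, where
$$d_l=|\zeta_l-x_l-x_l'|-|\zeta_l-x_l|-|\zeta_l-x_l'|+|\zeta_l|.$$
As a function of $\zeta_l$, $|d_l|$ is at most $2|x_l|$ and has integral $2|x_lx_l'|$. Hence $\sum|d_l|\le4\epsilon$ and $\mathbb E\sum|d_l|\le4\epsilon^2$. Since $L_{10}$ and $L_{01}$ are $1+O(\epsilon)$,
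$$\mathbb E|L_{11}-L_{10}-L_{01}+1|\le\mathbb E|(L_{10}-1)(L_{01}-1)|+C\,\mathbb E\sum_l|d_l|\lesssim\epsilon^2.\tag{15}$$

Pass from $\mathbb P$ to $\mathbb Q$ one coordinate at a time. At coordinate $c$, the probability of any event changes by
$$\tfrac14(p_{++}-p_{+-}-p_{-+}+p_{--}),$$
where the indices are the values of $(\lambda_c,\lambda_c')$. Apply (14) to both parties, and then the coupling and (15). The change is $O(ma\cdot mb\cdot\epsilon^2)$. Summing over $c$ proves the bound.

**Step 3: the hypotheses of Lemma 3.** If an observation has densities $p_\pm$ given a uniform sign, the posterior mean of the sign has second moment
$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2.\tag{16}$$
For Poisson processes, the right side is at most the same expression in the intensities. As $(\sqrt{1+U}-\sqrt{1-U})^2\le2U^2$, we may take
$$\iota=\min(1,2ma^2),\qquad\iota'=\min(1,2mb^2).$$

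Now suppose that replacing one record changes the law of an output $O$ by at most $\kappa^2$ in $\chi^2$ divergence. By the coupling and joint convexity, so does adding a point to $\xi$. Fix all variables other than $\xi_c$. By (14) and Cauchy–Schwarz, every bounded $g$ satisfies
$$\Big|\frac\partial{\partial\lambda_c}\mathbb Eg(O)\Big|\le ma\kappa\,\big(\mathbb Eg(O)^2\big)^{1/2}.$$
On a finite partition of the output space with probabilities $p_o$, take $g=\dot p_o/p_o$ to get $\sum_o\dot p_o^2/p_o\le(ma\kappa)^2$. So the vector $(\sqrt{p_o})_o$ moves at speed at most $ma\kappa/2$ as $\lambda_c$ crosses $[-1,1]$. Taking the supremum over partitions and using (16), we may take
$$\eta=(ma\kappa)^2,\qquad\eta'=(mb\kappa)^2.$$

**Step 4: the second bound in (12).** After each query is chosen, draw a fresh public index $I$ as in Lemma 2. Alice announces her part of the sum plus $\zeta$, and Bob announces his part plus $\zeta'$. The protocol receives the total, which has the correct law.

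Let $O$ consist of all indices and announcements. Its density is a function of Alice's data times a function of Bob's. This remains true after averaging over the independent constructions of Step 1.

Under one replacement, the likelihood ratio of step $l$ has conditional second moment at most $1+C\epsilon\log(2/\epsilon)|x_l|$. The squared total likelihood ratio, divided by the product of these predictable factors, is a supermartingale. Since $\sum|x_l|\le2\epsilon$ on every run, we get $\kappa^2\lesssim\epsilon^2\log(2/\epsilon)$. Lemma 3 gives
$$\mathrm{KL}\le8km^3a^2b^2\kappa^2,$$
and Pinsker's inequality finishes (12).

**Step 5: one shot.** The queries are now fixed. Let $O$ be the vector of Alice's sums, each with the full Laplace noise. Then $\kappa\lesssim\epsilon$ and $\eta'=0$. The transcript is a randomized function of $(O,\xi')$, so Lemma 3 gives
$$\mathrm{KL}\lesssim km^2a^2\epsilon^2\min(1,mb^2).$$
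This bound and its counterpart with the parties exchanged give (13). ∎

### 4.4 Hard populations: proof of the lower bounds

Let $\Delta$ be small, and cut $[0,1]^d$ into windows of side $h$ with $h^\gamma\asymp\Delta$. Fix a nonzero smooth function $\Phi$ with values in $[0,1]$, supported in $[-1/4,1/4]^d$. For signs $\theta_W$, put
$$\Phi_W(x)=\Phi\big((x-x_W)/h\big),\qquad\Theta=\sum_W\theta_W\Phi_W.$$
We take $Y$ binary and write $t=2T-1$ and $y=2Y-1$. Densities are relative to $P_X$ times the uniform law of $(t,y)$.

In both constructions below, $\tau$ equals $\tau_0\Theta$ up to a global sign, with $\tau_0\asymp\Delta$. Assouad's lemma [20] then bounds the minimax PEHE below by $c\Delta^2(1-\mathrm{TV}^*)$. Here $\mathrm{TV}^*$ is the largest total variation change in the law of the output when one $\theta_W$ is flipped, with any nuisance parameters averaged out.

*4.4.1 The terms $r_1$ and $r_2$.* Take the density $1+\tau_0\Theta\,ty$ with $\tau_0=c_0h^\gamma$. Then $e\equiv1/2$, $\tau=\tau_0\Theta$ and $f^C=(1-\tau)/2$. This law is in the model for small $c_0$, since $\beta\le\gamma$.

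Flipping one sign changes the law of a record by $O(\Delta^2h^d)$ in squared Hellinger distance. So $\mathrm{TV}^*\lesssim\sqrt{\omega_1}$.

It also changes that law by $O(\Delta h^d)$ in total variation. Change the $n$ records one at a time, and use that a replacement moves a private output by $O(\epsilon)$ in total variation. This gives $\mathrm{TV}^*\lesssim\omega_2$.

Taking $\Delta=c\max(r_1,r_2)$ proves the lower bound of Proposition 1, and hence these two terms in both theorems. By (3), we may now assume $v>u$.

*4.4.2 A confounded population.* Let $\delta=h^{\gamma/(\alpha+\beta)}/8$, which is at most $h/8$. Put $a=c_0\delta^\alpha$, $b=c_0\delta^\beta$ and $\tau_0=ab/(1-a^2)\asymp\Delta$.

Choose a smooth $\phi$ supported in $(-1,1)^d$ with $\sum_{c\in\mathbb Z^d}\phi(\cdot-c)^2=1$. For independent uniform signs $\lambda_c$, let
$$\Lambda(x)=\sum_c\lambda_c\,\phi(x/\delta-c).$$
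Consider the density
$$p=1+at\Lambda+\Theta\,\big[\,by\Lambda+\tau_0\,ty(\Lambda^2-1)\,\big].\tag{17}$$
With $\tau=-\tau_0\Theta$ and $g=b\Theta\Lambda-a\Lambda\tau$, direct multiplication gives
$$p=(1+at\Lambda)\big(1+y(g+\tau t)\big).$$
So the treatment effect is $\tau$, whatever $\lambda$ is, and
$$e=\frac{1+a\Lambda}2,\qquad f^C=\frac{1+g-\tau}2.$$
Derivatives of order $i$ are $O(\delta^{-i})$ for $\Lambda$ and $O(h^{-i})$ for $\Theta$, and $\tau_0\lesssim b$. For small $c_0$, all these laws are therefore in the model.

*4.4.3 Splitting the population.* Color the lattice points by $c\bmod2$, and write $\Lambda=\sum_j\Lambda_j$ over the $2^d$ colors. The cubes $\delta(c+(-1,1)^d)$ of one color are disjoint, so
$$\Lambda^2-1=2\sum_{j<j'}\Lambda_j\Lambda_{j'}.$$
Flipping $\theta_W$ thus changes the signs of a bounded number of terms of (17), of two kinds:
$$by\,\Phi_W\Lambda_j\qquad\text{and}\qquad2\tau_0\,ty\,\Phi_W\Lambda_j\Lambda_{j'}.$$
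We change these signs one at a time. The intermediate laws need not be in the model. They are probability laws with covariate law $P_X$, because all terms are small and sum to zero over $(t,y)$.

Consider one such term $\psi$, with first color $j$. The two densities to compare are
$$\tilde p\pm\psi=\tfrac12(2\tilde p-1)+\tfrac12(1\pm2\psi),\tag{18}$$
where $\tilde p$ collects all other terms. For small $c_0$, both components on the right are densities with values in $[1/2,3/2]$.

Assign each record by a fair coin to Alice, with density $2\tilde p-1$, or to Bob, with density $1\pm2\psi$. Condition on the coins. Condition also on all $\lambda_c$, except those of color $j$ whose cube meets the support of $\Phi_W$. These remaining cubes are disjoint and lie inside $W$.

On each of them, both densities are affine in its own sign $\lambda_c$. Elsewhere they do not depend on the remaining signs. This is the setting of Proposition 2, with
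$$k\lesssim(h/\delta)^d,\qquad m\asymp n\delta^d\asymp n\Delta^v,\qquad km\lesssim n\Delta^u.$$
The two signs in (18) correspond to $U'$ and $-U'$. Both give the same law under $\mathbb Q$, so their distance is at most twice the bound of Proposition 2.

For a term of the first kind, Bob's amplitude is $O(b)$. Alice's is $O(a)$, because no other term of the first kind in $W$ has color $j$, and $\tau_0\lesssim a$. For a term of the second kind, Bob's amplitude is $O(ab)$ and Alice's is $O(a+b)$. In both cases the product of the amplitudes is $O(ab)=O(\Delta)$, and the smaller one is $O(\min(a,b))=O(\Delta^{(1+w)/2})$.

*4.4.4 Choice of $\Delta$.* Substitute into (12) and (13), and sum over the terms. For adaptive protocols,
$$\mathrm{TV}^*\lesssim\Delta^u+\min\Big\{\omega_2\omega_3,\ \sqrt{\omega_1\omega_3^2\log(2/\epsilon)}\Big\}.$$
For one-shot protocols,
$$\mathrm{TV}^*\lesssim\Delta^u+\min\Big\{\sqrt{\omega_1\omega_3^2},\ \sqrt{\omega_2\omega_3\Delta^w}\Big\}.$$
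In the first case take $\Delta=c\max\big(r_4,\ r_3/\sqrt{\log(2/\epsilon)}\big)$. In the second take $\Delta=c\max(r_3,r_5)$. For small $c$, (2) gives $\mathrm{TV}^*\le1/2$. This completes the proofs of Theorems 1 and 2. ∎

## 5 CONCLUSION

In Hölder models with a known covariate density, one shot of noisy sums is rate-optimal for uplift modeling in randomized trials, even against private algorithms that see every record. Under confounding, aggregation stays free up to an explicit smoothness threshold. Beyond it, no number of adaptive queries avoids a polynomial loss. A second round can improve the exponent when privacy is strong and the nuisance functions have unequal smoothness, and further rounds cannot.

We have not removed the factor $\log(2/\epsilon)$ in Theorem 2, which enters only through Lemma 2. Unknown covariate densities beyond Corollary 2, adaptation to unknown smoothness, and budgets $\epsilon>1$ are also not covered.

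## REFERENCES

[1] A. Betlei, T. Gregoir, T. Rahier, A. Bissuel, E. Diemert, and M.-R. Amini. Differentially private individual treatment effect estimation from aggregated data. 2021.

[2] E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 2024.

[3] S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.

[4] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 2008.

[5] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

[6] F. Niu, H. Nori, B. Quistorff, R. Caruana, D. Ngwe, and A. Kannan. Differentially private estimation of heterogeneous causal effects. In *CLeaR*, 2022.

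[7] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.

[8] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

[9] K. Amin, M. Joseph, and J. Mao. Pan-private uniformity testing. In *COLT*, 2020.

[10] C. Butucea, A. Rohde, and L. Steinberger. Interactive versus non-interactive locally differentially private estimation: Two elbows for the quadratic functional. *Annals of Statistics*, 2023.

[11] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[12] R. Pagh and M. Thorup. Improved utility analysis of private CountSketch. In *NeurIPS*, 2022.

[13] R. Pagh and S. Sejer. A fast Gaussian mechanism under continual observation, with applications. arXiv:2606.11760, 2026.

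[14] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[15] J. Liu, P. Cuff, and S. Verdú. Secret key generation with limited interaction. *IEEE Transactions on Information Theory*, 2017.

[16] F. Koufogiannis, S. Han, and G. J. Pappas. Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality*, 2016.

[17] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[18] B. K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis*, 1993.

[19] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 1984.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
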